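# How Much Separation Does Sequential Spectral Clustering Need? Matching Bounds under the Ng–Jordan–Weiss Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandran, Reddy and Bhashyam analyze spectral clustering (SPEC) of $M$ data sequences, and its sequential version SEQ-SPEC, under the assumptions of Ng, Jordan and Weiss. These involve a within-cluster connectivity $\delta$, a between-cluster leakage $\epsilon_2$ and a degree spread $C$. Their proof uses a further condition that no instance satisfies. We determine, up to absolute constants, the leakage that can be tolerated:

$$\epsilon^*=\min\left\{\delta,\ \frac{\delta^{5/8}}{\sqrt{CM}}\right\}.$$

If $\epsilon_2\le 10^{-5}\epsilon^*$, then SPEC with farthest-first seeding recovers every cluster exactly. SEQ-SPEC then has error exponent at least $\sigma_a^4/(1000B^2)$, where $\sigma_a$ is the affinity bandwidth and $B$ bounds the kernel. Conversely, for two clusters, $M\ge3000$, $C\ge2$ and $M^{-2}\le\delta\le1/1200$, we construct an example with $\epsilon_2=10^8\epsilon^*$ in which the partition is not even a fixed point of $K$-Means. At this leakage, for the Gaussian kernel and small $\sigma_a$, the worst-case error exponent of SEQ-SPEC is zero. Finally, for two clusters and the Gaussian kernel, with the other parameters fixed, no sequential algorithm improves the order $\sigma_a^4$ as $\sigma_a\to0$.

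## I. Introduction

In data sequence clustering, each item is a stream of samples from an unknown distribution, and items are grouped by the distances between their distributions. Exponential consistency is known for $K$-Medoids and single linkage, with fixed sample sizes and with sequential stopping [3]–[5]. A kernel method with bandit feedback is studied in [6]. Chandran, Reddy and Bhashyam [1] introduced SEQ-SPEC, which adds a stopping rule to the spectral algorithm of Ng, Jordan and Weiss [2].

The analysis in [1] rests on Theorem 2 of [2], which bounds the *average* squared distance of the spectral points from $K$ orthonormal vectors. An error is declared as soon as one sequence is misplaced, so [1] bounds each term by the whole sum. This costs a factor $M$ and leads to the hypothesis

$$CM(4+2\sqrt K)^2<\frac1{2\sqrt2}.$$

Since $C\ge1$ always, this hypothesis cannot hold. Keeping a factor that is discarded in that derivation repairs the argument, under the condition $\epsilon_2=O\big(\delta/(K\sqrt{CM})\big)$ together with a similar condition on a second leakage parameter $\epsilon_1$. The question is how much of this requirement is real.

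We answer it with a counterexample and a matching guarantee. The factor $\sqrt{CM}$ is necessary, even for two clusters of nearly equal size. The factor $K$ and the condition on $\epsilon_1$ are unnecessary. The correct power of $\delta$ in front of $1/\sqrt{CM}$ is $5/8$. The admissible leakage therefore grows by a factor of order $K\min\{\sqrt{CM},\delta^{-3/8}\}$, and in the parameter range of Theorem 2 it can grow no further. Below the threshold, we bound the error exponent of SEQ-SPEC independently of $M$. In comparison, the exponent derived in [1] carries a factor $m^6/M^8$, where $m$ is the smallest affinity inside a cluster. Above the threshold, no positive bound holds uniformly.

Structure theorems for well-clustered graphs [7] control average errors, as [2] does. Entrywise eigenvector bounds are available for random models [8], [9]. The closest deterministic result we know is due to Boedihardjo, Deng and Strohmer [10]. For clusters of comparable size, they prove exact recovery when the leakage is of order $1/\log M$ times the spectral gap. Their result concerns the unnormalized Laplacian without row normalization, and does not cover SPEC. Bhaskara et al. [11] show that normalized spectral bisection can fail in a semirandom block model. Graphs containing long paths are classical bad examples for spectral partitioning [12]. We know of no earlier lower bound for exact recovery in the parameters of [2].

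Our upper bound uses a sup-norm inequality for reversible Markov chains (Lemma 1). Its proof borrows summation over dyadic level sets from Lovász and Kannan [13]. It also borrows the cutting of disjoint test functions out of level sets from the improved Cheeger inequality of Kwok et al. [14].

## II. Problem Setup and Preliminaries

An instance $P=(p_1,\dots,p_M)$ generates $M$ independent i.i.d. sequences. Let $d_{ij}$ be the Maximum Mean Discrepancy (MMD) between $p_i$ and $p_j$, for a kernel with values in $[0,B]$ [15]. The affinity matrix has entries $A_{ij}=\exp(-d_{ij}^2/2\sigma_a^2)$ for $i\ne j$, and $A_{ii}=0$.

SPEC is defined for any symmetric nonnegative $A$ with zero diagonal and positive degrees $w_i=\sum_jA_{ij}$. Put $W=\mathrm{diag}(w_i)$. Let the columns of $Z$ be orthonormal eigenvectors of $W^{-1/2}AW^{-1/2}$ for its $K\ge2$ largest eigenvalues. The spectral points are the normalized rows $Y_i=Z_i/\|Z_i\|$, and SPEC clusters them by $K$-Means. Multiplying $A$ by a positive constant does not change these points.

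The $K$-Means routine is left open in [1]. We use Lloyd's iteration with farthest-first seeds, a variant of the initialization in [2]. The first seed is $Y_1$, and each later seed is a spectral point farthest from the earlier seeds. Ties are resolved by a fixed rule. We write $\Gamma$ for the smallest distance between spectral points in different output clusters. As in [1], the true configuration of $P$ is the output of SPEC on its affinity matrix.

At time $t$, SEQ-SPEC computes the MMD $\hat d_{ij}(t)$ between the empirical distributions. It runs SPEC on the resulting matrix $\hat A(t)$ and obtains a separation $\Gamma_t$. For a design constant $C_s$, it returns the current clusters at time

$$N=\min\{t\ge C_s^2:\ \Gamma_t\ge\arcsin(C_s/\sqrt t)\}.$$

Let $E_t$ be the event that the clusters at time $t$ differ from the true configuration. The error exponent of SEQ-SPEC is

$$\mathsf e(P)=\liminf_{C_s\to\infty}\frac{-\log\mathbb P[E_N]}{\mathbb E[N]}.$$

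## III. The Unbalanced Barbell

Our lower bounds at the threshold use the following graph. Let

$$M\ge3000,\qquad C\ge2,\qquad M^{-2}\le\delta\le 1/1200,\tag{1}$$

and put $n=\max\{3,\lfloor 1/(1000\sqrt\delta)\rfloor\}$. Then

$$n\le \frac M{1000},\qquad \frac1{2000\sqrt\delta}\le n<\frac1{\sqrt{128\,\delta}}.\tag{2}$$

Take $n$ path vertices $x_1,\dots,x_n$. Split the remaining vertices as evenly as possible into sets $H$ and $U$, with vertex $1$ in $H$. Both sets have at least $0.49M$ members. For $0<\eta\le1$, the matrix $A^\eta$ has the following nonzero weights.

1. $H$ is a heavy clique, with equal weights that give each vertex degree $C$ inside $H$.
2. $U$ is a light clique, with equal weights that give each vertex degree $\sqrt n/|U|$ inside $U$.
3. The vertex $x_1$ is joined to every vertex of $H$ with weight $1/|H|$.
4. The edge $x_jx_{j+1}$ has weight $1$ for $j\le n-2$, and $x_{n-1}x_n$ has weight $n$.
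5. The vertex $x_n$ is joined to every vertex of $U$ with weight $\eta\sqrt n/|U|$.

The clusters are $D_1=H\cup\{x_1,\dots,x_n\}$ and $D_2=U$. Only the edges in item 5 run between them.

## IV. Performance Analysis of SPEC and SEQ-SPEC

We first give the guarantee (Theorem 1) and the counterexample (Theorem 2). Theorems 3–5 then treat the sequential problem. Complete proofs are in the Technical Appendix.

Let $D=\{D_1,\dots,D_K\}$ be a partition of $[M]$, with $M_k=|D_k|$. For $i\in D_k$, define the inner degree $a_i=\sum_{j\in D_k}A_{ij}$, assumed positive, and the outer degree $b_i=w_i-a_i$. Put

$$v_k=\sum_{i\in D_k}a_i,\qquad F_k=\Big(\sum_{i,j\in D_k}\frac{A_{ij}^2}{a_ia_j}\Big)^{1/2}.$$

The assumptions of [1], [2] are as follows.

**Assumption 1.** For every $k$, $h(D_k)^2/2\ge\delta>0$, where

$$h(D_k)=\min_{\emptyset\ne I\subsetneq D_k}\frac{\sum_{i\in I,\,j\in D_k\setminus I}A_{ij}}{\min\{\sum_{i\in I}a_i,\ \sum_{j\in D_k\setminus I}a_j\}}.$$

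**Assumption 2.** For $k\ne l$, $\sum_{i\in D_k,\,j\in D_l}A_{ij}^2/(a_ia_j)\le\epsilon_1$.

**Assumption 3.** For every $k$ and $i\in D_k$, $(b_i/a_i)F_k\le\epsilon_2$.

**Assumption 4.** For every $k$ and $i\in D_k$, $v_k/M_k\le Ca_i$.

Throughout, $\epsilon^*=\min\{\delta,\delta^{5/8}/\sqrt{CM}\}$. We have not optimized the absolute constants.

**Theorem 1.** *Let $(A,D)$ satisfy Assumptions 1, 3 and 4 with $\epsilon_2\le\epsilon^*/8$. There are orthonormal vectors $r_1,\dots,r_K$ such that*

$$\|Y_i-r_k\|\le r:=2000\,\epsilon_2/\epsilon^*\qquad\text{for all }k\text{ and }i\in D_k.$$

*If $r\le1/10$, then SPEC returns $D$ and $\Gamma>1.2$. If $r\le\frac18\sqrt{\min_kM_k/M}$, then $D$ is also the unique minimizer of the $K$-Means cost.*

*Proof sketch.* On $D_k$, each leading eigenvector of the random walk is nearly harmonic, with a defect of order $\epsilon_2/\sqrt{F_k}$ in $L^2$. Lemma 1 converts this defect into a uniform bound, at a cost of order $\sqrt{CM/\delta}\,\min\{\delta^{-1/4},F_k\}$. The minimum is at most $\delta^{-1/8}\sqrt{F_k}$, so $F_k$ cancels. ∎

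**Theorem 2.** *Let $K=2$ and assume (1). There is a pair $(A,D)$ with $M_1,M_2\ge0.49M$ that satisfies Assumptions 1–4 with*

$$\epsilon_2=10^8\epsilon^*,\qquad\epsilon_1=\epsilon_2^2,$$

*in which a spectral point of $D_1$ is strictly closer to the centroid of $D_2$ than to the centroid of $D_1$. Hence $D$ is neither a fixed point of Lloyd's iteration nor a minimizer of the $K$-Means cost.*

*Proof sketch.* In the barbell, $\delta\asymp n^{-2}$ and $\epsilon_2\asymp\eta$. For small $\eta$, the second eigenvector, scaled to mean square one, has size about $\sqrt{CM}\,n^{-1/4}$ on $U$. It drives a current of order $\eta\sqrt n\cdot\sqrt{CM}\,n^{-1/4}$ through a path of resistance about $n$. Its value at $x_n$ is therefore of order $\eta\,n^{5/4}\sqrt{CM}$. Once this exceeds a constant, row normalization places $x_n$ next to $U$. A Rayleigh quotient bound forces the same outcome when $\eta$ exceeds a multiple of $n^{-2}$. ∎

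Adjoining $K-2$ isolated edges as new clusters gives the same failure for $K$ clusters on $M+2(K-2)$ points. For fixed $\delta$ and $M\to\infty$, both $\epsilon_1$ and $\epsilon_2$ tend to zero in Theorem 2. So the other hypothesis used in [1], namely $\delta>(2+\sqrt2)\sqrt{K(K-1)\epsilon_1+K\epsilon_2^2}$, does not by itself give exact recovery.

**Theorem 3.** *Suppose the affinity matrix of $P$ and a partition $D$ satisfy Assumptions 1, 3 and 4 with $\epsilon_2\le10^{-5}\epsilon^*$. Put $\alpha=\sigma_a^4/(800B^2)$. Then $D$ is the true configuration, and $\mathbb P[E_t]\le M^2e^{-\alpha t}$ for $t\ge4/\alpha$. SEQ-SPEC stops almost surely, and*

$$\mathsf e(P)\ge\frac{\sigma_a^4}{1000B^2}.$$

*Proof sketch.* The assumptions are stable under multiplicative changes of the affinities. It therefore suffices to estimate every $d_{ij}^2$ to within a constant multiple of $\sigma_a^2$. ∎

The next result shows that the threshold also matters when $D$ is, by definition, the output of SPEC.

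**Theorem 4.** *Let $K=2$, assume (1), and use the Gaussian kernel. For every sufficiently small $\sigma_a$ and every $\xi>0$, there is an instance $P$ whose true configuration satisfies Assumptions 1–4 with $\epsilon_2=10^8\epsilon^*$ and $\epsilon_1=\epsilon_2^2$, and for which*

$$\mathsf e(P)\le\xi,\qquad\limsup_{t\to\infty}-\tfrac1t\log\mathbb P[E_t]\le\xi.$$

*Proof sketch.* We realize the barbells by distributions and increase $\eta$ until the output of SPEC changes. The separation $\Gamma$ stays bounded away from zero throughout, so SEQ-SPEC does not slow down near the change. A change of measure finishes the proof. ∎

**Theorem 5.** *Let $K=2$ and use the Gaussian kernel. Fix $M\ge4$, $\delta\le1/8$, $C\ge1$ and $0<\epsilon_2\le10^{-5}\epsilon^*$. There is $c>0$, depending on these parameters and the kernel, such that the following holds for all sufficiently small $\sigma_a$. Suppose a sequential algorithm stops almost surely and errs with probability at most $\beta\le1/4$ on every instance satisfying Assumptions 1, 3 and 4. Then on one such instance,*

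$$\mathbb E[N]\ge c\,\sigma_a^{-4}\log(1/\beta).$$

*Proof sketch.* Two different partitions into cliques can be realized by probability vectors that differ by $O(\sigma_a^2)$. ∎

## V. Conclusions

Under the assumptions of Ng, Jordan and Weiss, and in the range (1), the largest leakage that guarantees exact recovery has order $\min\{\delta,\delta^{5/8}/\sqrt{CM}\}$. A constant factor below this level, SEQ-SPEC has an error exponent that does not depend on $M$. A constant factor above it, the worst-case exponent for two clusters is zero when the bandwidth is small. The counterexample has clusters of similar size but very different total degree, which the assumptions permit. We have not determined the threshold when the total degrees are comparable, or when $\delta<M^{-2}$.

# Technical Appendix

For a cluster $D_k$, define $T_{ij}=A_{ij}/a_i$ and $\pi_i=a_i/v_k$ for $i,j\in D_k$. The Markov matrix $T$ is self-adjoint on $L^2(\pi)$, and its Hilbert–Schmidt norm there is $F_k$. Since $1$ is an eigenvalue, $F_k\ge1$. Assumption 3 therefore gives $b_i\le\epsilon_2a_i$ for all $i$. Also, $h(D_k)\le1$ gives $\delta\le1/2$.

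## Appendix A. Proof of Exact Recovery (Theorem 1)

For functions on $[M]$, put $\|f\|^2=\sum_iw_if_i^2$ and $\mathcal L=I-W^{-1}A$. The operator $\mathcal L$ is self-adjoint for this norm. It has eigenvalues $0=\mu_1\le\dots\le\mu_M\le2$ and quadratic form

$$\mathcal E(f)=\tfrac12\sum_{i,j}A_{ij}(f_i-f_j)^2.$$

**The leading eigenspace.** If $f$ is constant on each cluster, then $\mathcal E(f)\le2\sum_ib_if_i^2\le2\epsilon_2\|f\|^2$. If $\sum_{i\in D_k}a_if_i=0$ for every $k$, then Lemma 3 gives $\mathcal E(f)\ge\delta\|f\|^2/(1+\epsilon_2)$. By the min–max principle,

$$\mu_K\le2\epsilon_2<\delta/(1+\epsilon_2)\le\mu_{K+1}.$$

Let $\mathcal F$ be the span of the first $K$ eigenvectors, and put $\Phi_i=Z_i/\sqrt{w_i}$. The map $x\mapsto(\langle x,\Phi_i\rangle)_i$ is an isometry from $\mathbb R^K$ onto $\mathcal F$. The constants lie in $\mathcal F$, so $\Phi_i\ne0$ and $Y_i=\Phi_i/\|\Phi_i\|$.

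**The defect on one cluster.** Fix $k$, and put $\|g\|_k^2=\sum_{i\in D_k}a_ig_i^2$. Let $\Pi_kg$ be the restriction of $g$ to $D_k$ minus its $\pi$-mean. On $D_k$ we have the identity

$$(I-T)f=\mathcal Lf+e,\qquad e_i=\frac{b_i}{a_i}(\mathcal Lf-f)_i+\frac1{a_i}\sum_{j\notin D_k}A_{ij}f_j.$$

Let $f\in\mathcal F$ with $\|f\|=1$. Since $\|\mathcal Lf-f\|\le1$, the first term of $e$ has $\|\cdot\|_k$-norm at most $\epsilon_2/F_k$. For the second term, Cauchy–Schwarz gives

$$\sum_{i\in D_k}\frac1{a_i}\Big(\sum_{j\notin D_k}A_{ij}f_j\Big)^2\le\sum_{i\in D_k}\frac{b_i}{a_i}\sum_{j\notin D_k}A_{ij}f_j^2\le\frac{\epsilon_2}{F_k}\sum_{j\notin D_k}b_jf_j^2\le\frac{\epsilon_2^2}{F_k}.$$

Hence $\|e\|_k\le2\epsilon_2/\sqrt{F_k}$.

Let $\tau$ be the maximum of $\|(I-T)f\|_k$ over unit vectors $f\in\mathcal F$. The function $(I-T)f$ has $\pi$-mean zero, so it equals $\Pi_k\mathcal Lf+\Pi_ke$. Moreover, $\mathcal Lf$ lies in $\mathcal F$ and has norm at most $2\epsilon_2$. By Lemma 3,

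$$\|\Pi_k\mathcal Lf\|_k\le\delta^{-1}\|(I-T)\mathcal Lf\|_k\le2\epsilon_2\tau/\delta\le\tau/4.$$

Thus $\tau\le\tau/4+2\epsilon_2/\sqrt{F_k}$, which gives

$$\tau\le3\epsilon_2/\sqrt{F_k}.\tag{3}$$

**A uniform bound.** Apply Lemma 1 with $h=\sqrt\delta$. Assumption 4 gives $\min_i\pi_i\ge1/(CM)$, and $\min\{1/h,F_k^2\}\le F_k/\sqrt h$. Since $\|g\|_k=\sqrt{v_k}\,\|g\|_{L^2(\pi)}$, inequality (3) yields

$$\sqrt{v_k}\,|f_i-f_j|\le930\,\epsilon_2\sqrt{CM}\,\delta^{-5/8}\le 930\,\epsilon_2/\epsilon^*$$

for all $i,j\in D_k$ and all unit $f\in\mathcal F$. Put $z_k=\sqrt{v_k}\sum_{j\in D_k}\pi_j\Phi_j$. By the isometry,

$$\|\sqrt{v_k}\,\Phi_i-z_k\|\le930\,\epsilon_2/\epsilon^*\qquad(i\in D_k).\tag{4}$$

**Orthonormal centers.** For a unit vector $x$ and $f_i=\langle x,\Phi_i\rangle$,

$$\sum_k\langle x,z_k\rangle^2=\sum_ia_if_i^2-\sum_k\|\Pi_kf\|_k^2.$$

The first sum on the right lies in $[1-\epsilon_2,1]$. By Lemma 3, the second is at most $\mathcal E(f)/\delta\le2\epsilon_2/\delta$. So all singular values of $[z_1\cdots z_K]$ lie in $[1-3\epsilon_2/\delta,1]$. The columns $r_k$ of its orthogonal polar factor therefore satisfy $\|z_k-r_k\|\le3\epsilon_2/\delta$. For $y\ne0$ we have $\big\|y/\|y\|-r_k\big\|\le2\|y-r_k\|$. With (4), this gives $\|Y_i-r_k\|\le1866\,\epsilon_2/\epsilon^*\le r$.

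**Rounding.** If $r\le1/10$, distances within a cluster are at most $0.2$, and distances between clusters exceed $1.2$. Farthest-first seeding picks one point in each cluster, so the first assignment is $D$. Each centroid is within $r$ of its $r_k$, and the iteration stops.

Now let $\theta=\min_kM_k/M$ and $r\le\sqrt\theta/8$. The optimal $K$-Means cost is at most $Mr^2$. An optimal solution must have a center within $r+r/\sqrt\theta\le1/4$ of each $r_k$, since otherwise $D_k$ alone would cost more than $Mr^2$. These centers are distinct, and assigning points to their nearest center gives $D$. ∎

## Appendix B. Proof of the Lower Bound (Theorem 2)

**Claim 1.** *For $0<\eta\le1$, the pair $(A^\eta,D)$ satisfies Assumptions 1–4 with strict inequalities, for the parameters $\delta$, $C$, $\epsilon_2=2\eta$ and $\epsilon_1=\eta^2$.*

*Proof.* The inner degrees are $C+1/|H|$ on $H$, $2$ at $x_1,\dots,x_{n-2}$, $n+1$ at $x_{n-1}$, and $n$ at $x_n$. The path degrees sum to $4n-3$. In $D_1$, the average inner degree is less than $\max\{C,4\}\le2C$ and the minimum is $2$. In $D_2$, all inner degrees are equal. This gives Assumption 4.

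A clique with equal weights has $h\ge1/2$. For a cut $I\subset D_1$, we may pass to the complement and assume $q=|I\cap H|\le|H|/2$. The cut edges inside $H$ weigh at least $qC/2$, and $I\cap H$ has total degree at most $2qC$. If $I$ contains a path vertex, its total degree grows by at most $4n$. In that case the cut gains at least $1/2$, because either $x_1\in I$ or a path edge is cut. Therefore $h(D_1)\ge1/(8n)$, and (2) gives Assumption 1.

Write $F_1^2=\sum_i\sum_jT_{ij}T_{ji}$. Each path vertex $i$ contributes at most $1$. Each $i\in H$ contributes at most $\max_jT_{ji}\le1/(|H|-1)$. Hence $F_1^2\le n+2<4n$. Similarly, $F_2^2\le2$. The ratio $b_i/a_i$ equals $\eta/\sqrt n$ at $x_n$, equals $\eta$ on $U$, and vanishes elsewhere. This gives Assumption 3. The sum in Assumption 2 equals $\eta^2/\sqrt n$. ∎

**Claim 2.** *For $0<\eta\le1$, the two largest eigenvalues used by SPEC on $A^\eta$ are simple. The spectral points of $H,x_1,\dots,x_n,U$ are $(1,f_j)/\sqrt{1+f_j^2}$ for $j=0,\dots,n+1$, up to reflection, where*

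$$-0.08<f_0<0,\qquad f_0<f_1<\dots<f_{n+1},\qquad f_{n+1}>12.$$

*Moreover, $f_n>3$ whenever*

$$\eta\ge\eta_0:=\min\{9n^{-2},\ 73\,n^{-5/4}/\sqrt{CM}\}.$$

*Proof.* A function that is supported on one clique and sums to zero is an eigenvector of $\mathcal L$ with eigenvalue greater than $1$. The remaining eigenvectors are constant on $H$ and on $U$. They solve the problem in Lemma 4 on the states $0,\dots,n+1$, with conductances

$$c_0=\dots=c_{n-2}=1,\qquad c_{n-1}=n,\qquad c_n=\eta\sqrt n,$$

and masses

$$m_0=C|H|+1,\qquad m_j=w_{x_j}\ \ (1\le j\le n),\qquad m_{n+1}=(1+\eta)\sqrt n.$$

Put $R=\sum_{j\ge1}m_j$ and $\mathcal V=m_0+R$. By (2),

$$m_0\ge0.49\,CM\ge980n,\qquad R\le6n\le m_0/160.\tag{5}$$

Let $\mu$ be the smallest positive eigenvalue of this problem. The test function $g_j=\min\{j/(n-1),1\}$ has energy $1/(n-1)$. It vanishes on a mass $m_0\ge2n$ and equals $1$ on a mass of at least $2n$, so $\min_y\sum_jm_j(g_j-y)^2\ge n$. Hence

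$$\mu\le2/n^2<1.\tag{6}$$

So $\mu$ is the second eigenvalue of $\mathcal L$, and it is simple. Normalize its eigenvector by $f_0<0$ and $\sum_jm_jf_j^2=\mathcal V$. The spectral points then have the stated form.

Summing the eigenvalue equations gives the current

$$\phi_j:=c_j(f_{j+1}-f_j)=-\mu\sum_{i\le j}m_if_i\qquad(0\le j\le n).\tag{7}$$

By Lemma 4, $f$ changes sign once, and $\sum_im_if_i=0$. So the sequence $\phi_j$ is positive, and it is first nondecreasing and then nonincreasing. In particular, $f$ is strictly increasing.

Cauchy–Schwarz gives $m_0^2f_0^2\le R(\mathcal V-m_0f_0^2)$, which simplifies to $m_0f_0^2\le R$. It follows that

$$f_0^2\le1/160,\qquad\sum_{j\ge1}m_jf_j^2\ge m_0\ge160R.\tag{8}$$

This gives $f_0>-0.08$ and $f_{n+1}\ge\sqrt{160}>12$.

Now suppose that $f_n\le3$. We show that $\eta<\eta_0$. First,

$$\phi_n=\eta\sqrt n\,(f_{n+1}-f_n)\ge\tfrac12\eta\sqrt n\,f_{n+1}.\tag{9}$$

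By (7), also $\phi_n=\mu m_{n+1}f_{n+1}\le2\mu\sqrt n\,f_{n+1}$. With (6), this gives $\eta\le8/n^2$.

Next, the path contributes at most $9R\le m_0/2$ to the sum in (8). Hence $m_{n+1}f_{n+1}^2\ge m_0/2$, and (5) gives

$$f_{n+1}\ge\sqrt{CM}/(3n^{1/4}).\tag{10}$$

Since $f_i\ge f_0$ for all $i$, (7) gives $\phi_n\le\mu\mathcal V|f_0|\le2\phi_0$. By the shape of $\phi$, every $\phi_j$ is at least $\min\{\phi_0,\phi_n\}\ge\phi_n/2$. Summing over the $n-1$ edges of conductance one, and using (9) and (10), we get

$$4\ge f_n-f_0\ge\frac{n-1}2\,\phi_n\ge\frac n3\,\phi_n\ge\frac{\eta\,n^{5/4}\sqrt{CM}}{18}.$$

So $\eta\le72\,n^{-5/4}/\sqrt{CM}$ as well, and $\eta<\eta_0$. ∎

**Proof of Theorem 2.** Take $A=A^{\eta_0}$. We have $\eta_0\le1$, and (2) gives

$$\epsilon^*\le\eta_0\le3.6\times10^7\epsilon^*.\tag{11}$$

Claim 1 then gives the assumptions. By Claim 2, the spectral points of $x_n$ and $U$ both have angles in $(\arctan3,\pi/2)$. So $x_n$ is within $1/3$ of the centroid of $D_2$.

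The spectral point of $H$ has a negative angle, so its distance from that of $x_n$ exceeds $2\sin(\frac12\arctan3)>1.1$. The centroid of $D_1$ is within $2n/|H|<0.01$ of the point of $H$. Hence $x_n$ is at distance more than $1$ from its own centroid. ∎

## Appendix C. Proof of Exponential Consistency (Theorem 3)

Theorem 1 shows that $D$ is the true configuration. Put $\varepsilon=\sigma_a^2/(5\sqrt{2B})$. Let $\mathcal G_t$ be the event that $|\hat d_{ij}(t)-d_{ij}|\le\varepsilon$ for all $i<j$. Lemma 5 with $s=\varepsilon/2$ and a union bound give

$$\mathbb P[\mathcal G_t^c]\le M^2e^{-\alpha t}\qquad(t\ge4/\alpha).\tag{12}$$

Every MMD is at most $\sqrt{2B}$. On $\mathcal G_t$ we therefore have $|\hat d_{ij}^2-d_{ij}^2|\le2\sigma_a^2/5$, so

$$\lambda^{-1}\le\hat A_{ij}/A_{ij}\le\lambda,\qquad\lambda=e^{1/5}.$$

Each of $h(D_k)$, $F_k$, $b_i/a_i$ and $v_k/a_i$ then changes by a factor of at most $\lambda^2$. So $(\hat A(t),D)$ satisfies Assumptions 1, 3 and 4 with parameters $\lambda^{-4}\delta$, $\lambda^4\epsilon_2$ and $\lambda^2C$. The ratio $\epsilon_2/\epsilon^*$ grows by a factor of at most $\lambda^8<5$. By Theorem 1, on $\mathcal G_t$ the output is $D$ and $\Gamma_t>1.2$. This proves the bound on $\mathbb P[E_t]$.

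For $t\ge1.2\,C_s^2$, the stopping threshold is less than $1.2$, so $\{N>t\}\subset\mathcal G_t^c$. By (12), $N$ is almost surely finite, and $\mathbb E[N]\le1.2\,C_s^2+1+o(1)$ as $C_s\to\infty$. For $C_s^2\ge4/\alpha$,

$$\mathbb P[E_N]\le\sum_{t\ge C_s^2}\mathbb P[\mathcal G_t^c]\le\frac{M^2e^{-\alpha C_s^2}}{1-e^{-\alpha}}.$$

Therefore $\mathsf e(P)\ge\alpha/1.2\ge\sigma_a^4/(1000B^2)$. ∎

## Appendix D. Proof of the Bounds on the Error Exponent (Theorems 4 and 5)

Put $\eta_1=\epsilon^*/40000$. By (11), $\eta_1<\eta_0$.

**Claim 3.** *There are $\zeta>0$ and $\gamma\in(0,0.01]$ with the following property. Let $A$ be symmetric and nonnegative with zero diagonal, and within entrywise distance $2\zeta$ of $A^\eta$ for some $\eta\in[\eta_1,\eta_0]$. Then:*

1. *$(A,D)$ satisfies the assumptions stated in Theorem 4.*
2. *SPEC returns $D$ if $\eta=\eta_1$, and does not return $D$ if $\eta=\eta_0$.*
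3. *The output of SPEC has $\Gamma\ge\gamma$.*

*Proof.* The curve $\{A^\eta:\eta_1\le\eta\le\eta_0\}$ is compact. Near it, the distances between spectral points are continuous in $A$, by the simplicity in Claim 2. Items 1 and 2 follow for small $\zeta$ from Theorem 1 and the strict inequalities in Appendix B.

On the curve, there are $n+2$ distinct spectral points. Choose $\gamma\le0.01$ so that their mutual distances are always at least $2\gamma$. The point of $U$ is the unique farthest point from that of $H$, at distance more than $1.3$. Choose $\zeta$ so small that all distances change by at most $\gamma$ and the second seed lies in $U$. It remains to show that SPEC splits neither $H$ nor $U$.

The initial cost is at most $M\gamma^2+4n<0.005M$, and Lloyd's iteration does not increase it. If every point of $H$ were at distance at least $0.2$ from both final centers, the cost would be at least $0.49M\cdot0.04>0.005M$. Hence one final center is within $0.21$ of all points of $H$. Likewise, one is within $0.21$ of all points of $U$. The two sets are more than $1.29$ apart, so these centers are distinct and neither set is split. ∎

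**Proof of Theorem 4.** Add $\zeta$ to every off-diagonal entry of $A^\eta$. For all sufficiently small $\sigma_a$, Lemma 2 realizes these matrices, up to a common factor, by a continuous curve of instances $P^\eta$, $\eta\in[\eta_1,\eta_0]$. All the distributions have full support on a fixed set of $M+1$ atoms.

Among instances with full support on these atoms, take an open neighborhood $\mathcal N$ of the curve whose rescaled affinity matrices are all covered by Claim 3. Let $\mathcal S\subset\mathcal N$ consist of the instances with true configuration $D$. By Claim 3, $P^{\eta_1}\in\mathcal S$ and $P^{\eta_0}\notin\overline{\mathcal S}$.

Let $\bar\eta<\eta_0$ be the largest $\eta$ with $P^\eta\in\overline{\mathcal S}$. Choose $P\in\mathcal S$ close to $P^{\bar\eta}$, and choose $P'=P^\eta$ with $\eta$ slightly larger than $\bar\eta$. Then $P'$ lies in the open set $\mathcal N\setminus\overline{\mathcal S}$. By continuity, we can arrange that

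$$\mathsf D:=\sum_i\mathrm{KL}(p_i'\|p_i)\le\xi\sin^2\gamma.$$

Under $P'$, the empirical instance converges almost surely to $P'$, and $\hat A(t)$ is its affinity matrix. So almost surely, for all large $t$, the output of SPEC differs from $D$ and $\Gamma_t\ge\gamma$.

Put $t_1=\lceil C_s^2/\sin^2\gamma\rceil$. Let $\mathcal A$ be the event that SEQ-SPEC stops by time $t_1$ with an output other than $D$. Since $N\ge C_s^2$, we have $\mathbb P_{P'}[\mathcal A]\to1$ as $C_s\to\infty$. Lemma 6, applied at the fixed time $t_1$, gives

$$-\log\mathbb P_P[E_N]\le-\log\mathbb P_P[\mathcal A]\le(1+o(1))(t_1\mathsf D+\log2).$$

Dividing by $\mathbb E_P[N]\ge C_s^2$ gives $\mathsf e(P)\le\xi$. The same lemma, applied at time $t$ to the event that SPEC does not return $D$, gives the fixed sample size bound. ∎

**Proof of Theorem 5.** Take two different partitions of $[M]$ into two sets, each of size at least two. For each partition, use weight $1$ inside clusters and weight $\epsilon_2/(2M)$ between them. Both matrices satisfy Assumptions 1, 3 and 4, since a clique has $h\ge1/2$ and $F_k^2\le2$. By Theorem 1, SPEC returns the two different partitions.

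Let $P$ and $P'$ be the realizations given by Lemma 2. Their probability vectors are bounded away from zero and differ by $O(\sigma_a^2)$. Thus $\sum_i\mathrm{KL}(p_i'\|p_i)=O(\sigma_a^4)$. Apply Lemma 6 to the event that the output is the true configuration of $P'$. This gives

$$\mathbb E_{P'}[N]\cdot O(\sigma_a^4)\ge(1-\beta)\log(1/\beta)-\log2\ge\tfrac14\log(1/\beta).\qquad∎$$

## Appendix E. Technical Results Used in the Proofs

**Lemma 1.** *Fix a cluster $D_k$ and a number $0<h\le h(D_k)$. Put $\pi_*=\min_i\pi_i$ and $\nu=\min\{1/h,F_k^2\}$. Every function $u$ on $D_k$ satisfies*

$$\max u-\min u\le\frac{310}{h}\sqrt{\frac{\nu}{\pi_*}}\;\|(I-T)u\|_{L^2(\pi)}.$$

*Proof.* All norms and inner products are those of $L^2(\pi)$. Let $g=(I-T)u$. If $g=0$, then $u$ is constant, so assume $g\ne0$. Subtract a median from $u$, so that $\pi(u>0)\le1/2$ and $\pi(u<0)\le1/2$. By symmetry, it suffices to bound $\max u$ by half of the stated quantity.

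Put $Q_{ij}=\pi_iT_{ij}$, which is symmetric. For $s\ge0$, put $V(s)=\pi(u>s)$. When $\pi_ig_i$ is summed over $\{u>s\}$, the edges inside this set cancel. Hence

$$J(s):=\sum_{u_j\le s<u_i}Q_{ij}(u_i-u_j)=\sum_{u_i>s}\pi_ig_i\le\|g\|\sqrt{V(s)}.\tag{13}$$

For $v\in\{1/2,1/4,\dots\}$, let $I_v=\{s\ge0:v/2<V(s)\le v\}$. These half-open intervals partition $[0,\max u)$. Fix a nonempty $I_v$, and put

$$\ell=\frac{4\|g\|}{h\sqrt v}.$$

*Every window has mass.* Let $s\in I_v$. The edges with $u_j\le s<u_i$ have total $Q$-weight at least $hV(s)>hv/2$. By (13), those with $u_i-u_j\ge\ell$ weigh at most $\|g\|\sqrt v/\ell=hv/4$. The others have their upper endpoint in $\{s<u<s+\ell\}$. This set is therefore nonempty, and

$$\pi(s<u<s+\ell)\ge\max\{hv/4,\ \pi_*\}.\tag{14}$$

Starting from the left endpoint of $I_v$, we obtain $\lceil|I_v|/\ell\rceil$ disjoint windows of this form. Their total mass is at most $v$, so

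$$|I_v|/\ell\le\min\{4/h,\ v/\pi_*\}.\tag{15}$$

*Many windows force a large Hilbert–Schmidt norm.* Consider an interval of length $6\ell$ in the closure of $I_v$. Let $G$ vanish outside it, equal $1$ on its middle third, and be linear on each outer third. Put $\psi=G\circ u$. The middle third contains two windows, so (14) gives $\|\psi\|^2\ge hv/2$.

By Cauchy–Schwarz,

$$(G(u_i)-G(u_j))^2\le(u_i-u_j)\int_{u_j}^{u_i}G'(s)^2\,ds\qquad(u_j<u_i).$$

Since $\int G'^2=1/\ell$, (13) gives

$$\langle\psi,(I-T)\psi\rangle=\sum_{u_j<u_i}Q_{ij}(\psi_i-\psi_j)^2\le\int G'(s)^2J(s)\,ds\le\frac{\|g\|\sqrt v}{\ell}=\frac{hv}4.$$

Therefore $\langle\psi,T\psi\rangle\ge\|\psi\|^2/2$, and so $\|T\psi\|\ge\|\psi\|/2$. There are $\lfloor|I_v|/(6\ell)\rfloor$ such functions with disjoint supports. They are orthogonal, and each contributes at least $1/4$ to the squared Hilbert–Schmidt norm $F_k^2$. Thus

$$|I_v|/\ell\le6(4F_k^2+1)\le30F_k^2.\tag{16}$$

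*Summation.* Put $v_*=30\nu\pi_*$. By (15) and (16), $|I_v|\le\ell\min\{v,v_*\}/\pi_*$. Hence

$$\max u=\sum_v|I_v|\le\frac{4\|g\|}{h\pi_*}\sum_v\frac{\min\{v,v_*\}}{\sqrt v}.$$

The last sum splits at $v_*$ into two geometric series, each at most $\sqrt{v_*}/(1-2^{-1/2})$. Their total is less than $7\sqrt{v_*}$. Since $28\sqrt{30}<155$, the lemma follows. ∎

The next lemma uses the additive-constant device from multidimensional scaling [16].

**Lemma 2.** *Fix the Gaussian kernel and $M+1$ distinct atoms. Let $\mathcal K$ be a compact set of symmetric $M\times M$ matrices with zero diagonal and positive off-diagonal entries. There is $\rho>0$ such that, for all sufficiently small $\sigma_a$, each $A\in\mathcal K$ has an instance $P(A)$ on these atoms with affinity matrix $e^{-\rho^2/\sigma_a^2}A$. The map $A\mapsto P(A)$ is continuous. All probabilities are bounded below independently of $\sigma_a$, and $P(A)-P(A')=O(\sigma_a^2)$ uniformly on $\mathcal K$.*

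*Proof.* The Gram matrix of the atoms is positive definite. So the kernel mean embeddings of the distributions on the atoms form a nondegenerate $M$-dimensional simplex, in which MMD is Euclidean distance. Identify its affine hull with $\mathbb R^M$, with the origin at the barycenter. Choose $\rho$ so that the closed ball of radius $\rho$ lies in the interior of the simplex.

Put $\Lambda_{ij}=\log A_{ij}$ for $i\ne j$, and $\Lambda_{ii}=0$. For small $\sigma_a$, the matrix $\rho^2I+\sigma_a^2\Lambda$ is positive definite for every $A\in\mathcal K$. Let $p_i$ be the distribution whose embedding is the $i$th column of its positive square root. This column has norm $\rho$, and

$$d_{ij}^2=2\rho^2-2\sigma_a^2\log A_{ij}.$$

This gives the stated affinity matrix. The square root is continuous in $A$ and equals $\rho I+O(\sigma_a^2)$. Probabilities are affine functions of the embedding, which gives the remaining statements. ∎

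## Appendix F. Auxiliary Results from the Literature

**Lemma 3** (Cheeger's inequality [17]). *On the functions of $\pi$-mean zero, every eigenvalue of $I-T$ is at least $h(D_k)^2/2$.*

**Lemma 4** (Oscillation theorem for Jacobi matrices [18, Ch. II]). *Let $m_0,\dots,m_{n+1}$ and $c_0,\dots,c_n$ be positive, and put $c_{-1}=c_{n+1}=0$. The eigenvalues $\mu$ of*

$$c_{j-1}(f_j-f_{j-1})+c_j(f_j-f_{j+1})=\mu\,m_jf_j\qquad(0\le j\le n+1)$$

*are simple. An eigenvector for the second smallest eigenvalue has nonzero end entries and exactly one change of sign, with zero entries ignored.*

**Lemma 5** ([15, Theorem 7]). *For a kernel with values in $[0,B]$ and any $s>0$,*

$$\mathbb P\Big[|\hat d_{ij}(t)-d_{ij}|>4\sqrt{B/t}+s\Big]\le2\exp\big(-s^2t/(4B)\big).$$

**Lemma 6** (Change of measure, a consequence of [19, Lemma 1]). *Let $p_i$ and $p_i'$ be mutually absolutely continuous for every $i$. Let $N$ be a stopping time that is almost surely finite under $P$ and $P'$. Every event $\mathcal A$ determined by the observations up to time $N$ satisfies*

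$$\mathbb E_{P'}[N]\sum_i\mathrm{KL}(p_i'\|p_i)\ge\mathbb P_{P'}[\mathcal A]\log\frac1{\mathbb P_P[\mathcal A]}-\log2.$$
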